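\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On the Maximal Coskewness of Pairwise Independent Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

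\maketitle

\begin{abstract}
The largest coskewness of three pairwise independent random variables with given marginals is the value of a $(3,2)$-multistochastic Monge--Kantorovich problem, whose solution is known for the uniform law and for certain Cantor-type laws. We prove that for log-concave marginals the coskewness never exceeds $3\sqrt3/7$, with equality only for uniform marginals coupled along the Sierpi\'nski tetrahedron. The inequality also holds for symmetric unimodal, Student and Pareto marginals, and it extends to $(n-1)$-wise independent variables with the sharp constant $3^{n/2}/(2^n-1)$. The proof combines a dual bound valid for all marginals with a sharp lower bound on quantization errors. We also show that for arbitrary marginals the Sierpi\'nski plan is optimal up to the sharp factor $0.622\ldots$, and that for every atomless law it is asymptotically optimal as $n\to\infty$.
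\end{abstract}

\section{Introduction}

If $X$ and $Y$ are independent fair signs and $Z=XY$, then any two of these variables are independent, although $\E[XYZ]=1$. This is the extreme case: by the Cauchy--Schwarz inequality, the \textit{coskewness}
$$
\frac{\E\bigl[(X-\E X)(Y-\E Y)(Z-\E Z)\bigr]}{\sigma_X\sigma_Y\sigma_Z}
$$
of a pairwise independent triple lies in $[-1,1]$. It is much less clear how large the coskewness can be for the continuous distributions used in statistics.

When the marginals are prescribed, this is a multistochastic transport problem. After a quantile transformation it becomes
\begin{equation}\label{eq:intro_problem}
\sup_{\pi}\int_{[0,1]^3}f(x)g(y)h(z)\,d\pi(x,y,z),
\end{equation}
where $f,g,h$ are nondecreasing and the three two-dimensional projections of $\pi$ are Lebesgue measure. Gladkov, Kolesnikov and Zimin \cite{GKZ19,GKZ22} solved it for uniform marginals. The optimal plan is unique, it is concentrated on the Sierpi\'nski tetrahedron, and its coskewness is $3\sqrt3/7\approx0.742$. Gvozdev and Kolesnikov \cite{GK26} proved that the same plan is optimal for $f=g=h=\sum_k a_kx_k$, where $x_k$ are the binary digits of $x$ and each $a_k$ exceeds the sum of the later coefficients. Both results depend on an exact reflection symmetry at every dyadic scale. The normal, exponential and Student laws have no such symmetry.

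Without the independence constraint, sharp coskewness bounds for symmetric marginals were found in \cite{BCRV23}. They equal $3\sqrt3/4\approx1.30$ for the uniform law and $2\sqrt{2/\pi}\approx1.60$ for the normal law. Pointwise bounds on a trivariate distribution function with given bivariate margins are studied in copula theory (see \cite{DKQ08,Joe97}). Pairwise independence also arises in data privacy, where one releases a signal that is independent of each individual sample but informative about their combination \cite{RRG20}.

Problem \eqref{eq:intro_problem} for general marginals is raised in \cite{GKZ19} and posed as an open problem in \cite{GK26}, together with the question of when the Sierpi\'nski plan stays optimal. We study it in the following form.
\medskip

\noindent\textbf{Problem.} How large can the coskewness of a pairwise independent triple be, and which marginals allow the largest value? How far from optimal is the Sierpi\'nski plan when the marginals are arbitrary?
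\medskip

Our main result is that the Sierpi\'nski tetrahedron remains extremal when the marginals themselves vary over all log-concave laws. If $X,Y,Z$ are pairwise independent and each is log-concave, then
\begin{equation}\label{eq:intro_main}
\bigl|\E\bigl[(X-\E X)(Y-\E Y)(Z-\E Z)\bigr]\bigr|\le\frac{3\sqrt3}{7}\,\sigma_X\sigma_Y\sigma_Z .
\end{equation}
Equality holds only if the three marginals are uniform and the joint law is, up to affine changes of the individual coordinates, the Sierpi\'nski plan. The inequality extends to all densities $p$ with $p^{-2/3}$ convex and to all symmetric unimodal laws, but it fails for general unimodal laws. We obtain the sharp constant for any number of variables, and also under a bound on the densities. If one of the three marginals is unrestricted, the sharp constant is $\sqrt{3/5}$, and it is attained with one of the Cantor-type laws of \cite{GK26}.

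The proof has two parts. The first is an upper bound for \eqref{eq:intro_problem} that holds for all marginals. It is obtained by folding each variable repeatedly at its mean. For geometric coefficients this is the recursion behind the dual solution in \cite{GK26}, and we show that it gives a bound without any symmetry. The folding itself is the one-dimensional case of the expected scattering transform of Mallat and Waldspurger \cite{MW13}. The second part is a sharp inequality for quantization: no approximation of a log-concave variable by $N$ values has mean squared error below $\sigma^2/N^2$. Entropy estimates such as those in \cite{MK18} give this with a smaller constant; we have not found the sharp form in the literature.

For the second question we prove that, for any three marginals with finite variances, the Sierpi\'nski plan achieves at least $0.622\ldots$ of the maximal coskewness, and that this factor is sharp. For $n$ variables that are $(n-1)$-wise independent and have a common atomless law, the plan is asymptotically optimal. The maximal centered product moment is then asymptotic to $d^n$, where $d$ is the mean absolute deviation from the median. We do not obtain a closed formula for \eqref{eq:intro_problem} for every marginal. For the normal law, our bounds place the maximal coskewness between $0.634$ and $0.650$.

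Section~\ref{section:prelim} fixes the notation. Section~\ref{section:folding} introduces the folding coefficients and estimates them through quantization errors. Section~\ref{section:MK} treats the transport problem: Subsection~\ref{section:dual} gives the dual bound, Subsection~\ref{section:sharp} proves \eqref{eq:intro_main} and its extensions, and Subsection~\ref{section:arbitrary} deals with arbitrary marginals.

\section{Preliminaries}\label{section:prelim}

Throughout, $n\ge3$, and all laws on $\R$ have finite positive variance. A law or a random variable is \textit{standardized} if it has mean $0$ and variance $1$. Random variables $X_1,\dots,X_n$ are \textit{$(n-1)$-wise independent} if any $n-1$ of them are independent. For such variables in $L^2$,
\begin{equation}\label{eq:CS}
\E|X_1\cdots X_n|\le\|X_1\cdots X_{n-1}\|_2\,\|X_n\|_2=\prod_{i}\|X_i\|_2 .
\end{equation}
If they are also centered, then for any constants $c_i$,
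\begin{equation}\label{eq:expand}
\E\prod_i(c_i+X_i)=\prod_ic_i+\E\prod_iX_i ,
\end{equation}
because the product over any nonempty proper subset of the $X_i$ has mean zero.

\begin{definition}
For laws $\mu_1,\dots,\mu_n$ on $\R$, put
$$
M(\mu_1,\dots,\mu_n):=\sup\,\E\prod_{i=1}^n(X_i-\E X_i),
$$
where the supremum is over all $(n-1)$-wise independent vectors with $X_i\sim\mu_i$.
\end{definition}

By \eqref{eq:expand}, this differs by the product of the means from the value of the \textit{$(n,n-1)$-multistochastic Monge--Kantorovich problem} \cite{GKZ19} with cost $x_1\cdots x_n$ and product marginals.

Let $\eps_{i,k}$, $i<n$, $k\ge1$, be independent fair signs. Put $\eps_{n,k}:=\prod_{i<n}\eps_{i,k}$ and
$$
U_i:=\sum_{k\ge1}2^{-k}\,\frac{1-\eps_{i,k}}2 .
$$
The $U_i$ are uniform on $[0,1]$ and $(n-1)$-wise independent, and their bitwise sum modulo $2$ is zero.

\begin{definition}
Let $F_i^{-1}$ be the quantile function of $\mu_i$. The \textit{Sierpi\'nski plan with marginals $\mu_1,\dots,\mu_n$} is the law of the vector with coordinates $X_i=F_i^{-1}(1-U_i)$. We write $S(\mu_1,\dots,\mu_n)$ for its centered product moment $\E\prod_i(X_i-\E X_i)$.
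\end{definition}

For $n=3$ and uniform marginals this is the plan of \cite{GKZ19,GK26}. The following properties are immediate from the construction.
\begin{enumerate}
\item[(S1)] For finite sets $A_1,\dots,A_n\subset\mathbb N$, the expectation of $\prod_i\prod_{k\in A_i}\eps_{i,k}$ is $1$ if $A_1=\dots=A_n$, and $0$ otherwise.
\item[(S2)] The law of $U=(U_1,\dots,U_n)$ is unchanged if two of its coordinates $U_i,U_j$ are replaced by $1-U_i,1-U_j$.
\item[(S3)] Each dyadic cube of side $2^{-k}$ has probability $0$ or $2^{-k(n-1)}$. In the second case, the conditional law of $U$ on the cube is a rescaled copy of the law of $U$.
\end{enumerate}

Finally, the \textit{quantization error} of $X\sim\mu$ (see \cite{GL00}) is
$$
V_N(\mu):=\inf\bigl\{\E\dist(X,C)^2:\ C\subset\R,\ 1\le|C|\le N\bigr\}.
$$
Thus $\E(X-Y)^2\ge V_N(\mu)$ whenever $Y$ takes at most $N$ values, and $V_1(\mu)=\Var X$.

\begin{definition}
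For $\gamma\in(0,1]$, let $\mathcal K_\gamma$ be the class of laws $\mu$ with variance $\sigma^2$ such that
$$
V_N(\mu)\ge\gamma\,\frac{\sigma^2}{N^2}\qquad\text{for all }N\ge1 .
$$
\end{definition}

This class is invariant under invertible affine maps of $\R$.

\section{Folding Coefficients}\label{section:folding}

\begin{definition}
Let $X\sim\mu$. Put $X^{(0)}:=X-\E X$ and, for $k\ge1$,
$$
a_k:=\E\bigl|X^{(k-1)}\bigr|,\qquad X^{(k)}:=\bigl|X^{(k-1)}\bigr|-a_k .
$$
We call $a_k=a_k(\mu)$ the \textit{folding coefficients} of $\mu$, and write $r_k=r_k(\mu):=\|X^{(k)}\|_2$.
\end{definition}

Each $X^{(k)}$ is a centered $1$-Lipschitz function of $X$. Let $\eta_k\in\{-1,1\}$ be the sign of $X^{(k-1)}$, with the sign of zero taken to be $1$, and put $\xi_k:=\eta_1\cdots\eta_k$. Iterating the identity $X^{(k-1)}=\eta_k(a_k+X^{(k)})$ gives
\begin{equation}\label{eq:expansion}
X-\E X=\sum_{j=1}^ka_j\xi_j+\xi_kX^{(k)} .
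\end{equation}
Part (i) of the next proposition is a special case of \cite[Theorem 2.1]{MW13}.

\begin{proposition}\label{prop:folding}
The folding coefficients have the following properties.
\begin{enumerate}
\item[\textit{(i)}] $r_k\to0$, and $r_k^2=\sum_{j>k}a_j^2$ for all $k\ge0$.
\item[\textit{(ii)}] $r_k^2\ge V_{2^k}(\mu)$ for all $k\ge0$.
\item[\textit{(iii)}] If $a_k>0$, then $a_{k+1}<2a_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{(i)} We have $r_k^2=\Var|X^{(k-1)}|=r_{k-1}^2-a_k^2$. Hence $a_k\to0$, that is, $X^{(k)}\to0$ in $L^1$. Since $X^{(k)}$ is a centered $1$-Lipschitz function of $X$, we have $|X^{(k)}|\le|X|+\E|X|$. Dominated convergence gives $r_k\to0$, and the formula follows.

\textit{(ii)} The sum in \eqref{eq:expansion} takes at most $2^k$ values.

\textit{(iii)} Put $Y:=|X^{(k-1)}|$. Then $a_{k+1}=\E|Y-a_k|=2\E(a_k-Y)_+$. This is less than $2a_k$, because $Y\ge0$ and $\Prob(Y>0)>0$.
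\end{proof}

The folding coefficients need not decrease. We therefore have to transfer the tail bound (ii) to their decreasing rearrangement. The growth bound (iii) is exactly strong enough for this.

\begin{lemma}\label{lem:rearrangement}
Let $(b_k)_{k\ge1}$ be nonnegative and summable, and let $\gamma>0$. Suppose that $b_{k+1}\le4b_k$ for $k\ge1$ and that $t_k:=\sum_{j>k}b_j\ge\gamma4^{-k}$ for $k\ge0$. Then for every set $K\subset\mathbb N$ with $m$ elements,
$$
\sum_{k\notin K}b_k\ge\gamma4^{-m}.
$$
\end{lemma}

\begin{proof}
Denote the left-hand side by $\beta$. Let $l\ge0$ be the largest integer with $\{1,\dots,l\}\subset K$, and put $r:=m-l$. If $r=0$, then $\beta=t_m$ and we are done. Otherwise split the remaining $r$ elements of $K$ into maximal blocks of consecutive integers. Each block is immediately preceded by an index $j\notin K$. If the block has length $s$, then the sum of the $b_k$ over it is at most
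$$
(4+\dots+4^s)\,b_j=\tfrac43(4^s-1)\,b_j .
$$
Moreover, $t_l$ equals $\beta$ plus the sums over all the blocks.

If there are at least two blocks, each has length at most $r-1$. Then
$$
\gamma4^{-l}\le t_l\le\beta+\tfrac43(4^{r-1}-1)\beta\le4^r\beta ,
$$
as required.

Now let there be a single block $\{j+1,\dots,j+r\}$, and put $q:=j-l\ge1$. Since $b_i\ge4^{i-j}b_j$ for $i\le j$,
$$
\beta=\sum_{i=l+1}^jb_i+t_{j+r}\ge\tfrac43(1-4^{-q})\,b_j+\gamma4^{-m-q}.
$$
Suppose that $\beta<\gamma4^{-m}$. The last inequality then gives $\frac43b_j<\gamma4^{-m}$, and so
$$
t_l\le\beta+\tfrac43(4^r-1)\,b_j<\gamma4^{r-m}=\gamma4^{-l}.
$$
This contradicts the hypothesis.
\end{proof}

For $\gamma\in(0,1]$, define
\begin{equation}\label{eq:alpha}
\alpha_1:=\sqrt{1-\gamma/4},\qquad\alpha_k:=\sqrt{3\gamma}\;2^{-k}\quad(k\ge2).
\end{equation}
Then $\sum_k\alpha_k^2=1$, and $\sum_{j>k}\alpha_j^2=\gamma4^{-k}$ and $\alpha_k\ge2\alpha_{k+1}$ for all $k\ge1$. Let $\nu_\gamma$ be the law of $\sum_k\alpha_k\eps_k$, where the $\eps_k$ are independent fair signs. It is the uniform law on the two intervals of length $\sqrt{3\gamma}$ centered at $\pm\alpha_1$. In particular, $\nu_1$ is uniform on $[-\sqrt3,\sqrt3]$.

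\begin{theorem}\label{thm:coefficients}
Let $X$ be standardized, with law $\mu\in\mathcal K_\gamma$. Then $\sup_ka_k\le\alpha_1$, and
$$
\sum_{k\ge1}a_k^s\le\sum_{k\ge1}\alpha_k^s\qquad\text{for every }s>2 .
$$
If equality holds for some $s>2$, then $a_k=\alpha_k$ for all $k$, the signs $\xi_k$ are independent and fair, and $X=\sum_k\alpha_k\xi_k$. In particular, $\mu=\nu_\gamma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:folding}(ii), $r_k^2\ge\gamma4^{-k}$ for all $k$, so all $a_k$ are positive. By parts (i) and (iii), Lemma~\ref{lem:rearrangement} applies to $b_k=a_k^2$. Let $(b_k^*)$ be the decreasing rearrangement of this sequence. Since its sum is $1$, the lemma gives
$$
D_m:=\sum_{k\le m}(\alpha_k^2-b_k^*)\ge0\qquad\text{for all }m\ge1 .
$$
The case $m=1$ is the bound on $\sup_ka_k$. Put $\psi(x):=x^{s/2}$. By convexity,
\begin{equation}\label{eq:convexity}
\psi(\alpha_k^2)-\psi(b_k^*)\ge\psi'(b_k^*)(\alpha_k^2-b_k^*),
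\end{equation}
and the inequality is strict unless $b_k^*=\alpha_k^2$. Summation by parts gives
$$
\sum_{k\le m}\psi'(b_k^*)(\alpha_k^2-b_k^*)=\sum_{k<m}\bigl(\psi'(b_k^*)-\psi'(b_{k+1}^*)\bigr)D_k+\psi'(b_m^*)D_m\ge0 .
$$
Summing \eqref{eq:convexity} proves the inequality, and shows that equality forces $(a_k)$ to be a permutation of $(\alpha_k)$.

Assume that equality holds. Any two of the $\alpha_k$ differ by a factor of at least $2$, whereas $a_{k+1}<2a_k$. Hence $(a_k)$ is decreasing, and $a_k=\alpha_k$ for all $k$. Put $\mathcal F_k:=\sigma(\xi_1,\dots,\xi_k)$ and $Y_k:=\sum_{j\le k}\alpha_j\xi_j$. The variable $\E[X\mid\mathcal F_k]$ takes at most $2^k$ values. So for $k\ge1$, by \eqref{eq:expansion},
$$
\E\bigl(X-\E[X\mid\mathcal F_k]\bigr)^2\ge V_{2^k}(\mu)\ge\gamma4^{-k}=r_k^2=\E(X-Y_k)^2 .
$$
The conditional expectation is the unique best $\mathcal F_k$-measurable approximation of $X$ in $L^2$. Therefore $Y_k=\E[X\mid\mathcal F_k]$, which also holds for $k=0$ with $Y_0=0$. Thus $(Y_k)$ is a martingale, and $\E[\xi_{k+1}\mid\mathcal F_k]=0$ for all $k\ge0$. This means that the $\xi_k$ are independent fair signs. Finally, $Y_k\to X$ in $L^2$ because $r_k\to0$.
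\end{proof}

\subsection{Quantization of Log-Concave Laws}

We now show that the usual continuous distributions belong to $\mathcal K_1$. The natural hypothesis is convexity of $p^{-2/3}$, one of the conditions in Borell's scale of generalized concavity \cite{Borell75}. The first lemma uses the classical comparison of two densities by their sign changes \cite{KN63}.

\begin{lemma}\label{lem:variance}
Let $p$ be a positive continuous probability density on $[x,y]$ with mean $c$, and let $p^{-2/3}$ be convex. Then the variance of $p$ is at most $\frac13(c-x)(y-c)$.
\end{lemma}

\begin{proof}
After an affine change of variable, $[x,y]=[0,1]$. Define
$$
\ell(t):=c^2+(1-2c)t,\qquad q(t):=\frac{c(1-c)}2\,\ell(t)^{-3/2}.
$$
We claim that $q$ is a probability density on $[0,1]$ with mean $c$ and variance $c(1-c)/3$. For $c=1/2$ we have $q\equiv1$, and the claim is clear. Otherwise $\ell$ runs from $c^2$ to $(1-c)^2$, and direct integration gives
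$$
\int_0^1q=1,\qquad\int_0^1\ell q=c(1-c),\qquad\int_0^1\ell^2q=\frac{c(1-c)(1-c+c^2)}3 .
$$
So under $q$ the variable $\ell$ has mean $\ell(c)$ and variance $(1-2c)^2c(1-c)/3$, which proves the claim.

The function $q^{-2/3}$ is affine. Hence the set $\{p>q\}=\{p^{-2/3}<q^{-2/3}\}$ is an interval. If it is empty, then $p=q$. Otherwise let $t_1,t_2$ be its endpoints. Then
$$
(t-t_1)(t-t_2)\bigl(p(t)-q(t)\bigr)\le0\qquad\text{on }[0,1].
$$
Since $p$ and $q$ have the same mass and mean, integration gives $\int t^2p\le\int t^2q$.
\end{proof}

Let $p$ be a density that is positive on an open interval $J$ and vanishes outside $J$, and let $p^{-2/3}$ be convex on $J$. Then $p$ is continuous on $J$. For $x<y$ in $J$, put
$$
P(x,y):=\int_x^yp,\qquad c(x,y):=\frac1{P(x,y)}\int_x^ytp(t)\,dt,\qquad W(x,y):=\int_x^y\bigl(t-c(x,y)\bigr)^2p(t)\,dt .
$$

\begin{lemma}\label{lem:triangle}
For all $x<y<z$ in $J$,
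$$
W(x,z)^{1/3}\le W(x,y)^{1/3}+W(y,z)^{1/3}.
$$
\end{lemma}

\begin{proof}
Omitting the arguments $(x,y)$, we have
$$
\partial_yW=(y-c)^2p(y),\qquad\partial_xW=-(c-x)^2p(x),\qquad\partial_xc=\frac{(c-x)p(x)}P .
$$
Put $h(x,y):=\partial_y\bigl(W^{1/3}\bigr)=\frac13W^{-2/3}(y-c)^2p(y)>0$. Then
$$
\partial_x\log h=2(c-x)p(x)\left[\frac{c-x}{3W}-\frac1{P\,(y-c)}\right].
$$
Lemma~\ref{lem:variance}, applied to $p/P$ on $[x,y]$, states that $3W\le P\,(c-x)(y-c)$. So $h$ is nondecreasing in its first argument, and
$$
W(x,z)^{1/3}-W(x,y)^{1/3}=\int_y^zh(x,t)\,dt\le\int_y^zh(y,t)\,dt=W(y,z)^{1/3}.\qedhere
$$
\end{proof}

\begin{theorem}\label{thm:quantization}
Let $\mu$ be a law with variance $\sigma^2$.
\begin{enumerate}
\item[\textit{(i)}] If $\mu$ has a density $p$, supported on an interval on whose interior $p^{-2/3}$ is finite and convex, then $\mu\in\mathcal K_1$. In particular, every log-concave law belongs to $\mathcal K_1$.
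\item[\textit{(ii)}] If $\mu$ is symmetric and unimodal, then $\mu\in\mathcal K_1$.
\item[\textit{(iii)}] If $\mu$ has a density bounded by $L/\sigma$, then $12L^2\ge1$ and $\mu\in\mathcal K_\gamma$ with $\gamma=1/(12L^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\sim\mu$, and let $C\subset\R$ have at most $N$ points.

\textit{(i)} Fix a compact interval $[x,y]$ in the interior $J$ of the support. According to the nearest point of $C$, it splits into intervals $[x_{j-1},x_j]$, of which there are at most $N$. By H\"older's inequality and Lemma~\ref{lem:triangle},
$$
\E\dist(X,C)^2\ge\sum_jW(x_{j-1},x_j)\ge\frac1{N^2}\Bigl(\sum_jW(x_{j-1},x_j)^{1/3}\Bigr)^3\ge\frac{W(x,y)}{N^2}.
$$
As $[x,y]$ exhausts $J$, we have $W(x,y)\to\sigma^2$. If $p=e^{-\phi}$ with $\phi$ convex, then $p^{-2/3}=e^{2\phi/3}$ is convex.

\textit{(ii)} By Khinchine's theorem (see \cite{DJ88}), $X-\E X$ has the law of $AU$, where $U$ is uniform on $[-1,1]$ and $A\ge0$ is independent of $U$. Conditioning on $A$ and applying (i) to a uniform law, we get $\E\dist(X,C)^2\ge\E A^2/(3N^2)=\sigma^2/N^2$.

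\textit{(iii)} Put $T:=\sigma/(2NL)$. Then $\Prob(\dist(X,C)\le t)\le t/T$, and so
$$
\E\dist(X,C)^2\ge\int_0^T2t\,(1-t/T)\,dt=\frac{T^2}3=\frac{\sigma^2}{12L^2N^2}.
$$
The case $N=1$ gives $12L^2\ge1$.
\end{proof}

Part (i) also covers the Student and Pareto laws with finite variance. Part (iii) shows that $\nu_\gamma\in\mathcal K_\gamma$.

\begin{remark}
The exponent $2/3$ in (i) cannot be increased. For $\theta>2/3$, let $p$ be proportional to $t^{-1/\theta}$ on $[1,2]$. Then $p^{-\theta}$ is affine and $p^{-2/3}$ is strictly concave. The proofs of Lemmas~\ref{lem:variance} and~\ref{lem:triangle} now give the strict reverse inequalities. Splitting $[1,2]$ into two intervals with equal values of $W$ shows that $V_2<\sigma^2/4$.
\end{remark}

\section{Monge--Kantorovich Problem with General Marginals}\label{section:MK}

\subsection{Dual Bound}\label{section:dual}

For a real number $x$, write $x_-:=\max(-x,0)$.

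\begin{theorem}\label{thm:dual}
Let $X_1,\dots,X_n$ be $(n-1)$-wise independent, with $X_i\sim\mu_i$. Then
\begin{equation}\label{eq:identity}
\E\prod_i(X_i-\E X_i)=\sum_{k\ge1}\prod_ia_k(\mu_i)-2\sum_{k\ge0}\E\Bigl(\prod_iX_i^{(k)}\Bigr)_- .
\end{equation}
Consequently, for every $m\ge0$,
\begin{equation}\label{eq:dual_bound}
M(\mu_1,\dots,\mu_n)\le\sum_{k\ge1}\prod_ia_k(\mu_i)\le\sum_{k=1}^m\prod_ia_k(\mu_i)+\prod_ir_m(\mu_i).
\end{equation}
\end{theorem}

\begin{proof}
For each $k$, the variables $X_1^{(k)},\dots,X_n^{(k)}$ are centered and $(n-1)$-wise independent, because $X_i^{(k)}$ is a function of $X_i$. Put $Z_k:=\prod_iX_i^{(k)}$. By \eqref{eq:expand},
$$
\E|Z_{k-1}|=\E\prod_i\bigl(a_k(\mu_i)+X_i^{(k)}\bigr)=\prod_ia_k(\mu_i)+\E Z_k .
$$
Since $Z_{k-1}=|Z_{k-1}|-2(Z_{k-1})_-$, summing over $k\le m$ gives
$$
\E Z_0=\sum_{k=1}^m\prod_ia_k(\mu_i)-2\sum_{k=0}^{m-1}\E(Z_k)_-+\E Z_m .
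$$
By \eqref{eq:CS} and Proposition~\ref{prop:folding}(i), $|\E Z_m|\le\prod_ir_m(\mu_i)\to0$. The same proposition and H\"older's inequality give $\sum_{k>m}\prod_ia_k(\mu_i)\le\prod_ir_m(\mu_i)$. Both claims follow.
\end{proof}

The argument is dual in nature: each step bounds the cost pointwise by the folded cost plus functions of at most $n-1$ variables.

\begin{remark}
Let $X=\sum_kc_k\eps_k$, with independent fair signs and $c_k\ge\sum_{j>k}c_j$, $c_k\ge0$. By induction, $a_k=c_k$ and $X^{(k)}=\eps_k\sum_{j>k}c_j\eps_j$ for $k\ge1$. If all marginals equal the law of $X$, then \eqref{eq:dual_bound} and (S1) give $M=S=\sum_kc_k^n$. For $n=3$ this recovers the optimality theorems of \cite{GKZ19,GK26}.
\end{remark}

\subsection{Sharp Inequalities}\label{section:sharp}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$, and let $X_1,\dots,X_n$ be standardized and $(n-1)$-wise independent, with laws in $\mathcal K_\gamma$. Then
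\begin{equation}\label{eq:main}
\bigl|\E[X_1\cdots X_n]\bigr|\le\Bigl(1-\frac\gamma4\Bigr)^{n/2}+\frac{(3\gamma)^{n/2}}{2^n(2^n-1)} .
\end{equation}
The expectation $\E[X_1\cdots X_n]$ equals the right-hand side if and only if the joint law is the Sierpi\'nski plan with all marginals equal to $\nu_\gamma$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:main} equals $\sum_k\alpha_k^n$. Replacing $X_1$ by $-X_1$ if necessary, we may assume that the expectation is nonnegative. By Theorem~\ref{thm:dual}, H\"older's inequality and Theorem~\ref{thm:coefficients},
$$
\E[X_1\cdots X_n]\le\sum_k\prod_ia_k(\mu_i)\le\prod_i\Bigl(\sum_ka_k(\mu_i)^n\Bigr)^{1/n}\le\sum_k\alpha_k^n .
$$

Since $\alpha_k\ge\sum_{j>k}\alpha_j$, the sum $\sum_k\alpha_k\eps_{i,k}$ is a nonincreasing function of $U_i$. So the Sierpi\'nski plan with marginals $\nu_\gamma$ is the law of the vector with these coordinates. By (S1), it attains the bound.

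Conversely, suppose that the bound is attained. Denote by $\eta_{i,k}$ and $\xi_{i,k}$ the signs attached to $X_i$ in \eqref{eq:expansion}. The equality case of Theorem~\ref{thm:coefficients} shows that $X_i=\sum_k\alpha_k\xi_{i,k}$ and that, for each $i$, the signs $\xi_{i,k}$ are independent and fair. In particular, $|X_i^{(k)}|=|\sum_{j>k}\alpha_j\xi_{i,j}|$ is almost surely nonzero. By \eqref{eq:identity}, we also have $\prod_iX_i^{(k)}\ge0$ almost surely for all $k\ge0$. Hence $\prod_i\eta_{i,k}=1$ for all $k\ge1$, and therefore $\prod_i\xi_{i,k}=1$ for all $k\ge1$. The sequences $(\xi_{i,k})_k$ with $i<n$ are independent, since they are functions of $X_1,\dots,X_{n-1}$. So the array $(\xi_{i,k})$ has the same law as $(\eps_{i,k})$.
\end{proof}

Together with Theorem~\ref{thm:quantization}, this gives the following two corollaries. The first contains \eqref{eq:intro_main}.

\begin{corollary}\label{cor:logconcave}
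Let $X_1,\dots,X_n$ be $(n-1)$-wise independent, with variances $\sigma_i^2$. Suppose that each $X_i$ is log-concave, or more generally satisfies condition (i) or (ii) of Theorem~\ref{thm:quantization}. Then
$$
\Bigl|\E\prod_i(X_i-\E X_i)\Bigr|\le\frac{3^{n/2}}{2^n-1}\prod_i\sigma_i .
$$
Equality holds if and only if the marginals are uniform and one of the vectors $(\pm X_1,X_2,\dots,X_n)$ is distributed according to the Sierpi\'nski plan.
\end{corollary}

\begin{corollary}
Let $X,Y,Z$ be standardized and pairwise independent, with densities bounded by $L$. Then
$$
\bigl|\E[XYZ]\bigr|\le\Bigl(1-\frac1{48L^2}\Bigr)^{3/2}+\frac1{448L^3}.
$$
The bound is attained for every $L\ge1/\sqrt{12}$.
\end{corollary}

The sharp constant can also be found when some of the marginals are unrestricted.

\begin{corollary}\label{cor:mixed}
Let $X_1,\dots,X_n$ be standardized and $(n-1)$-wise independent, and let the laws of $X_1,\dots,X_m$ belong to $\mathcal K_1$. Then
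$$
\bigl|\E[X_1\cdots X_n]\bigr|\le
\begin{cases}
\bigl(3^m/(4^m-1)\bigr)^{1/2},&m=n-1,\\[2pt]
(\sqrt3/2)^m,&m\le n-2 .
\end{cases}
$$
Both bounds are attained with $X_1,\dots,X_m$ uniform.
\end{corollary}

\begin{proof}
We estimate the series in \eqref{eq:dual_bound} by Theorem~\ref{thm:coefficients} with $\gamma=1$. If $m=n-1$, apply H\"older's inequality with exponent $2m$ for the first $m$ factors and exponent $2$ for the last, and note that $\sum_k\alpha_k^{2m}=3^m/(4^m-1)$. If $m\le n-2$, use $a_k(\mu_i)\le\sqrt3/2$ for $i\le m$ and $a_k(\mu_i)\le1$ for $m<i\le n-2$, and apply the Cauchy--Schwarz inequality to the last two factors.

For sharpness, take $X_i=\sqrt3\sum_k2^{-k}\eps_{i,k}$ for $i\le m$. In the first case take $X_n=\sqrt{4^m-1}\,\sum_k2^{-mk}\eps_{n,k}$. In the second take $X_i=\eps_{i,1}$ for $i>m$. Equality follows from (S1).
\end{proof}

For $n=3$ the sharp constants are thus $1$, $\sqrt3/2$, $\sqrt{3/5}$ and $3\sqrt3/7$ when none, one, two or all three of the variables are required to be log-concave. The third constant is attained when $X_3$ is an affine image of $\sum_k4^{-k}x_k$, the function denoted $C_4$ in \cite{GK26}.

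\begin{remark}
Let $X,Y$ be independent, centered and log-concave. Let $\zeta$ be any random element that is independent of $X$ and independent of $Y$, that is, a signal with perfect sample privacy in the sense of \cite{RRG20}. Corollary~\ref{cor:mixed}, applied to $X$, $Y$ and $\E[XY\mid\zeta]$, gives
$$
\Var\E[XY\mid\zeta]\le\tfrac35\Var(XY).
$$
So such a signal explains at most three fifths of the variance of the product, and this fraction is attained.
\end{remark}

\subsection{Sierpi\'nski Plan for Arbitrary Marginals}\label{section:arbitrary}

We now drop all shape assumptions. For $u\in[0,1]^n$, define
$$
\Delta(u):=\Prob(U_i<u_i\text{ for all }i)-\prod_iu_i,\qquad
\Delta^*(u):=\min_{\substack{I\subset\{1,\dots,n\}\\ |I|\text{ odd}}}\ \prod_{i\in I}(1-u_i)\prod_{i\notin I}u_i .
$$
The function $\Delta^*$ is the usual Fr\'echet-type bound (compare \cite{DKQ08,Joe97}). Indeed, let $A_1,\dots,A_n$ be $(n-1)$-wise independent events with probabilities $u_i$, and put $\delta:=\E\prod_i(\mathbf 1_{A_i}-u_i)$. By \eqref{eq:expand}, for every $I\subset\{1,\dots,n\}$,
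\begin{equation}\label{eq:atoms}
\Prob\Bigl(\bigcap_{i\in I}A_i^c\cap\bigcap_{i\notin I}A_i\Bigr)=\prod_{i\in I}(1-u_i)\prod_{i\notin I}u_i+(-1)^{|I|}\delta .
\end{equation}
Hence $\delta\le\Delta^*(u)$. Conversely, formula \eqref{eq:atoms} with $\delta=\Delta^*(u)$ defines a joint law of $(n-1)$-wise independent events. For $A_i=\{U_i<u_i\}$ we have $\delta=\Delta(u)$.

Put
\begin{equation}\label{eq:kappa}
\varphi(v):=\frac{(4v-1)(1-2v)}{4v^2(1-v)},\qquad\kappa:=1-\max_{1/4\le v\le1/2}\varphi(v)=0.622\ldots
\end{equation}

\begin{lemma}\label{lem:pointwise}
Let $m_i:=\min(u_i,1-u_i)$. If all $m_i$ are positive, then
\begin{equation}\label{eq:pointwise}
\prod_im_i\le\Delta(u)\le\Delta^*(u)\le\prod_im_i\cdot\min_i\frac{1-m_i}{m_i},
\end{equation}
and otherwise $\Delta(u)=\Delta^*(u)=0$. Moreover, $\Delta\ge\frac13\Delta^*$ for every $n$, and $\Delta\ge\kappa\Delta^*$ for $n=3$.
\end{lemma}

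\begin{proof}
The case in which some $m_i$ vanishes is immediate from the definitions. Both $\Delta$ and $\Delta^*$ are unchanged when two coordinates $u_i,u_j$ are replaced by $1-u_i,1-u_j$; for $\Delta$ this follows from (S2). So we may assume that $u_2,\dots,u_n\le1/2$.

Suppose first that $u_1>1/2$. The event $\{U_1\ge u_1,\ U_i<u_i\text{ for }i\ge2\}$ is null, because on it the first binary digits have odd sum. By \eqref{eq:atoms}, $\Delta(u)=\prod_im_i$. Since $\Delta(u)\le\Delta^*(u)\le\prod_im_i$, all the claims hold in this case.

Now suppose that $w:=\max_iu_i\le1/2$. Then $\Delta^*(u)=\frac{1-w}w\prod_iu_i$, and (S3) gives
\begin{equation}\label{eq:selfsimilar}
\Delta(u)=\prod_iu_i+2^{1-n}\Delta(2u).
\end{equation}
The two cases together show that $\inf\Delta\ge\min(0,2^{1-n}\inf\Delta)$, so $\Delta\ge0$ everywhere. Then \eqref{eq:selfsimilar} gives $\Delta(u)\ge\prod_iu_i$, which completes the proof of \eqref{eq:pointwise}. Choose $k\ge1$ with $2^{-k-1}<w\le2^{-k}$. Applying \eqref{eq:selfsimilar} $k$ times, we obtain
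$$
\Delta(u)\ge(2^k-1)\prod_iu_i\ge\tfrac13(2^{k+1}-1)\prod_iu_i\ge\tfrac13\Delta^*(u).
$$

It remains to treat $n=3$. We write the point as $(u,v,w)$, with $0<u\le v\le w\le1/2$. Then $\Delta^*=uv(1-w)$, and the difference $\Delta^*-\Delta$ equals
$$
R(u,v,w):=\Prob(U_1<u,\ U_2<v,\ U_3\ge w).
$$
We must show that $R/\Delta^*\le\max\varphi$. If $w\le1/4$, doubling the three coordinates multiplies $R$ by $4$ and $\Delta^*$ by less than $4$. So we may assume that $w>1/4$. On the event defining $R$, we then have $U_3\in[w,1/2]$ almost surely, and exactly one of $U_1,U_2$ exceeds $1/4$. In particular, $R=0$ if $v\le1/4$. Let $v>1/4$.

If $u\ge1/4$, the event splits, up to a null set, into two parts:
$$
\{U_1\in(1/4,u),\ U_3\in(w,1/2)\}\quad\text{and}\quad\{U_2\in(1/4,v),\ U_3\in(w,1/2)\}.
$$
By pairwise independence,
\begin{equation}\label{eq:ratio}
\frac R{\Delta^*}=\frac{(u+v-\frac12)(\frac12-w)}{uv(1-w)} .
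\end{equation}
This is nondecreasing in $u$ and decreasing in $w$. It is therefore at most its value at $u=w=v$, which is $\varphi(v)$.

If $u<1/4$, the event lies in the dyadic cube $[0,\frac14]\times[\frac14,\frac12]^2$. By (S3), \eqref{eq:atoms} and the inequality $\Delta\ge0$,
$$
R=\tfrac1{16}\,\Prob(U_1<4u,\ U_2<4v-1,\ U_3\ge4w-1)\le\tfrac12\,u(4v-1)(1-2w).
$$
Hence
$$
\frac R{\Delta^*}\le\frac{(4v-1)(1-2w)}{2v(1-w)}\le2v\,\varphi(v)\le\varphi(v).\qedhere
$$
\end{proof}

For laws $\mu_1,\dots,\mu_n$, put $u_i(t):=\mu_i((t,\infty))$ and
$$
B:=\int_{\R^n}\Delta^*\bigl(u_1(t_1),\dots,u_n(t_n)\bigr)\,dt_1\cdots dt_n .
$$

\begin{theorem}\label{thm:arbitrary}
Let $\mu_1,\dots,\mu_n$ be arbitrary laws with finite positive variances.
\begin{enumerate}
\item[\textit{(i)}] For $n=3$ we have $\kappa B\le S\le M\le B$. The constant $\kappa$ in the resulting inequality $S\ge\kappa M$ is best possible.
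\item[\textit{(ii)}] For every $n$ we have $\frac13B\le S\le M\le B$. The inequality $S\ge\frac13M$ does not hold for all $n$ with any larger constant.
\item[\textit{(iii)}] Let all the marginals equal a fixed atomless law $\mu$, and let $d$ be its mean absolute deviation from a median. Then $S\ge d^n$, and $M/d^n\to1$ as $n\to\infty$. In particular, $S/M\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the representation that underlies Hoeffding's covariance formula,
$$
X_i-\E X_i=\int_\R\bigl(\mathbf 1_{\{X_i>t\}}-u_i(t)\bigr)\,dt .
$$
The integral of the absolute value of the integrand is at most $|X_i|+\E|X_i|$. So by \eqref{eq:CS} we may apply Fubini's theorem, and every $(n-1)$-wise independent vector satisfies
$$
\E\prod_i(X_i-\E X_i)=\int_{\R^n}\E\prod_i\bigl(\mathbf 1_{\{X_i>t_i\}}-u_i(t_i)\bigr)\,dt .
$$
The integrand is at most $\Delta^*(u_1(t_1),\dots,u_n(t_n))$. For the Sierpi\'nski plan it equals $\Delta(u_1(t_1),\dots,u_n(t_n))$. Lemma~\ref{lem:pointwise} now gives the inequalities in (i) and (ii).

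For sharpness, let all the marginals be Bernoulli with parameter $v\in(1/4,1/2)$. Then $S=\Delta(v,\dots,v)$ and $M=\Delta^*(v,\dots,v)=v^{n-1}(1-v)$. For $n=3$, formula \eqref{eq:ratio} gives $S/M=1-\varphi(v)$, which equals $\kappa$ at the maximum point of $\varphi$. For general $n$, we have $\Delta^*(2v,\dots,2v)\le(1-2v)^{n-1}$, so \eqref{eq:selfsimilar} gives
$$
v^n\le S\le v^n+(\tfrac12-v)^{n-1}.
$$
Hence $S/M\to v/(1-v)$ as $n\to\infty$, and this limit tends to $1/3$ as $v\downarrow1/4$.

To prove (iii), put $m(t):=\min\bigl(\mu((t,\infty)),\mu((-\infty,t])\bigr)$, so that $\int m=d$. Let $T_1,T_2,\dots$ be independent with density $m/d$, and put $\rho_i:=(1-m(T_i))/m(T_i)$. Integrating \eqref{eq:pointwise}, we obtain
$$
1\le\frac S{d^n}\le\frac M{d^n}\le\E\min_{i\le n}\rho_i .
$$
The function $m$ is continuous and takes the value $1/2$. Hence $\min_{i\le n}\rho_i$ decreases to $1$ almost surely. Let $c$ and $\sigma^2$ be the mean and variance of $\mu$. By Chebyshev's inequality, $m(t)\le\sigma^2/(t-c)^2$, and so for $s>0$,
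$$
\Prob(\rho_1>s)\le\frac1d\int_\R\min\bigl(m(t),1/s\bigr)\,dt\le\frac{4\sigma}{d\sqrt s}.
$$
Therefore $\min_{i\le3}\rho_i$ is integrable, and dominated convergence completes the proof.
\end{proof}

For specific marginals the bounds can be much closer. Let $n=3$, let the three marginals coincide, and expand the conditional mean given the first $k$ signs as
$$
\E[X_1\mid\eps_{1,1},\dots,\eps_{1,k}]=\sum_{A\subset\{1,\dots,k\}}c_A\prod_{j\in A}\eps_{1,j}.
$$
By (S3), on each of the $4^k$ dyadic cubes of positive probability the conditional law is again a Sierpi\'nski plan. Applying \eqref{eq:expand} conditionally and then (S1), we get
\begin{equation}\label{eq:walsh}
S=\sum_{A\ne\varnothing}c_A^3+\overline S_k .
\end{equation}
Here $\overline S_k$ is the average of the values of $S$ for these conditional plans, and $\overline S_k\ge0$ by Theorem~\ref{thm:arbitrary}.

\begin{example}
For the standard normal law, evaluating the one-dimensional integrals numerically gives
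$$
a_1\approx0.7979,\quad a_2\approx0.4826,\quad a_3\approx0.2684,\quad a_4\approx0.1597,\quad r_4\approx0.1814 .
$$
For $k=3$, the nonzero coefficients in \eqref{eq:walsh} are
$$
c_{\{1\}}\approx0.7979,\quad c_{\{2\}}\approx0.4732,\quad c_{\{3\}}\approx0.2712,\quad c_{\{1,2,3\}}\approx0.1045 .
$$
Hence \eqref{eq:dual_bound} with $m=4$ and \eqref{eq:walsh} yield $0.634<S\le M<0.650$. The Sierpi\'nski plan is thus within three percent of the optimum for normal marginals.
\end{example}

The last example shows that log-concavity cannot be weakened to unimodality in Corollary~\ref{cor:logconcave}.

\begin{example}
Let $X_i=\max(3-4U_i,0)$ for $i=1,2,3$. The common law has an atom of mass $1/4$ at $0$ and constant density on $(0,3)$. It is unimodal, with variance $63/64$. For $k=2$ the coefficients are $c_{\{1\}}=7/8$, $c_{\{2\}}=3/8$ and $c_{\{1,2\}}=1/8$. On seven of the sixteen cubes all three conditional marginals are uniform on unit intervals, and the conditional value of $S$ is $1/56$. On the other cubes one of the variables is constant, and the value is $0$. By \eqref{eq:walsh},
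$$
S=\frac{343+27+1}{512}+\frac7{16}\cdot\frac1{56}=\frac{375}{512}.
$$
The coskewness is therefore $375/63^{3/2}\approx0.7499$, which exceeds $3\sqrt3/7\approx0.7423$. Spreading the atom uniformly over a sufficiently short interval $[0,\delta]$ gives a counterexample with a nonincreasing density.
\end{example}

\end{document}
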